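\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{How often will an ideal observer doubt a fair coin?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An observer who allows for hidden, drifting biases of unknown strength will sometimes decide that $N$ flips of a fair coin are biased. Bialek argued from perturbation theory that the probability of this mistake falls only as $N^{-1/4}$. I give a short proof, with the exact prefactor, that uses neither a perturbation series for the likelihood nor a central limit theorem. An entropy inequality shows that a weakly biased coin is almost an Ising model, and a coupling shows that the bias merely translates the distribution of the Ising energy. The power law stands, with two corrections to the original formula: the logarithmic factor is $(\ln N)^{-3/4}$ rather than $(\ln N)^{-5/8}$, and the correlation time must omit the term at zero lag.
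\end{abstract}


\maketitle

People find streaks and causes in sequences that are consistent with chance \cite{hot_hand}, and part of the explanation may be that randomness is hard to recognize even for an ideal observer \cite{bialek,williams}. For independent samples from a regular parametric family, it is classical that a Bayesian rejects a point hypothesis at a distance of order $\sqrt{\ln N}$ standard deviations, so that false alarms decay as a power of $N$ \cite{rubin,bayes}. Bialek \cite{bialek} considered a coin whose bias is a hidden Gaussian process, which makes the flips dependent, and found the power $N^{-1/4}$. His derivation expands the likelihood to fourth order in the bias, integrates over its strength at a saddle point, and treats a quadratic form in the flips as Gaussian far into its tail. To justify these steps one would have to control the remainder of the expansion on the rare sequences that cause errors, and then appeal to a moderate deviation theorem such as that of Fang and Koike \cite{fang}. I know of no earlier complete proof.

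Here I show that both tasks can be avoided. The sequences that fool the observer are rare for a fair coin but typical for a weakly biased one, and so we can study them with low moments computed in the biased model. This gives two facts: the likelihood is nearly exponential in a single statistic, and a weak bias just shifts this statistic. Together they force the Gaussian tail. After checking that strong biases do not matter, we can read off the error probability, Eq (\ref{result}). The only outside tools are textbook identities and inequalities, stated where they are needed.

The model is that of Ref \cite{bialek}. The flips are spins $\sigma_n=\pm1$, $n=1,\dots,N$. Let $X_n$ be a stationary Gaussian sequence with mean zero and covariance $\hat C_{nm}=C(n-m)$, where $C(0)=1$. A bias of strength $s=h_{\rm rms}$ applies the fields $h_n=sX_n$, so that
\begin{equation}
P(\sigma|X)=\prod_{n=1}^N\frac{1+\sigma_nt_n}{2},\qquad t_n=\tanh(sX_n).
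\end{equation}
Given $X$, the residuals $\xi_n=\sigma_n-t_n$ are independent, have mean zero and variance at most one, and obey $|\xi_n|\le2$. Write $P_s$ and $\av{\cdots}_s$ for probabilities and averages at strength $s$, with $X$ integrated out. The fair coin is $s=0$, and $L_s=P_s(\sigma)/P_0(\sigma)$ is the likelihood ratio. The observer knows $C$, has a prior $P(ds)$ for the strength, and gives fixed prior odds $e^{-\mu}=P({\rm biased})/P({\rm fair\ coin})$ to the presence of a bias. The posterior odds, and the probability of calling a fair coin biased, are
\begin{equation}
R=e^{-\mu}\int P(ds)\,L_s,\qquad P_{\rm error}=P_0(R>1).
\label{odds}
\end{equation}

We need one hypothesis about the prior and two about the correlations; neither $P(ds)$ nor $C$ depends on $N$. Throughout, $\sim$ means that a ratio tends to one. The prior has a density $\sim\rho s^\alpha$ as $s\to0$, with $\rho>0$ and $\alpha>-1$, and is otherwise arbitrary. The main case is $\alpha=0$. Next,
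\begin{equation}
0<\tau\equiv\sum_{k\ge1}C^2(k)<\infty .
\label{tau}
\end{equation}
Finally, Ref \cite{bialek} discards a term of size $\sqrt{g/N}$, where $g={\rm Tr}\,\hat C^4/{\rm Tr}\,\hat C^2$, in effect treating $g$ as a constant. I ask only that
\begin{equation}
g/N=o(\ln^{-K}N)\quad\hbox{for every }K.
\label{g}
\end{equation}
This allows any $C$ with bounded $g$, hence any absolutely summable $C$. It also allows $C(k)=O(k^{-\gamma})$ for every $\gamma>1/2$.

The relevant statistic is an Ising energy \cite{related}. With $\hat B=\hat C-\hat 1$, put
\begin{equation}
A=\sum_{n<m}\hat C_{nm}^2,\quad q(v)=\frac{v\cdot\hat Bv}{2\sqrt A},\quad z=q(\sigma).
\end{equation}
Then $A\le N\tau$, $A\sim N\tau$, and $z$ has zero mean and unit variance for a fair coin. We measure the bias by $u=s^2\sqrt A$, and call it weak if $u\le U\equiv\ln N$. The symbol $\eps$ will stand for any quantity that is $o(\ln^{-K}N)$ for every $K$, uniformly over weak biases. Such quantities survive taking roots and multiplying by powers of $U$. If $\lambda\ge1$ is the largest eigenvalue of $\hat C$, then $\lambda^4\le{\rm Tr}\,\hat C^4\le(1+2\tau)gN$, so Eq (\ref{g}) gives $s^2\lambda=\eps$ and $s=\eps$ for weak biases.

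The first fact to be proved is that, for weak biases,
\begin{equation}
\big\langle\,|L_s-e^{uz-u^2/2}|\,\big\rangle_0=\eps .
\label{fact1}
\end{equation}
To see this, compare $P_s$ with the Ising model $Q_u\propto e^{uz}P_0$. Their Kullback--Leibler divergence is \cite{csiszar}
\begin{equation}
D(P_s\|Q_u)=D(P_s\|P_0)-u\av z_s+\ln\av{e^{uz}}_0 .
\label{KL}
\end{equation}
We will bound the three terms from above by $u^2/2$, $-u^2$ and $u^2/2$, up to $\eps$.

For the middle term, recall Mehler's formula \cite{janson}: if $a_j$ are the coefficients of $\tanh(sx)$ in orthonormal Hermite polynomials, then $\av{t_nt_m}=\sum_ja_j^2\,C^j(n-m)$. Only odd $j$ occur, and $\sum_ja_j^2=\av{t_n^2}\le s^2$. Thus for every $s$
\begin{equation}
a_1^2(s)\,\hat C_{nm}^2\le \hat C_{nm}\av{t_nt_m}\le s^2\hat C_{nm}^2 ,
\label{mehler}
\end{equation}
where $a_1(s)=\av{X_1\tanh(sX_1)}$ increases with $s$ and is at least $s-s^3$. Summing over $n<m$ gives $\av z_s=\av{q(t)}=u+\eps$.

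For the last term, note that $z$ is an affine function of each spin and that $\cosh x\le e^{x^2/2}$. Replacing the spins one at a time by independent standard normal variables, in the manner of Lindeberg, therefore cannot decrease $\av{e^{uz}}_0$. Hence
\begin{equation}
\ln\av{e^{uz}}_0\le-\tfrac12{\rm Tr}\ln(\hat1-s^2\hat B)\le\frac{u^2}{2(1-s^2\lambda)} ,
\label{mgf}
\end{equation}
which is $u^2/2+\eps$. Here we used ${\rm Tr}\,\hat B=0$, ${\rm Tr}\,\hat B^2=2A$, $\|\hat B\|\le\lambda$, and $-\ln(1-x)\le x+x^2/[2(1-|x|)]$.

The first term measures how well the next flip can be predicted. Let $\bar\sigma_n=\av{\sigma_n|\sigma_1,\dots,\sigma_{n-1}}_s$. The divergence of a single coin with mean $v$ from a fair one is $\sum_{j\ge1}v^{2j}/[2j(2j-1)]\le v^2/2+v^4/4$, so the chain rule for entropy gives
\begin{equation}
D(P_s\|P_0)\le\sum_n\big\langle\tfrac12\bar\sigma_n^2+\tfrac14\bar\sigma_n^4\big\rangle_s .
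\label{chain}
\end{equation}
We can bound $\bar\sigma_n$ by one Gaussian integration by parts, $\av{X_nF}=\sum_m\hat C_{nm}\av{\partial_mF}$. Following Stein \cite{stein}, write $\tanh(sx)=x\psi(x)-\psi'(x)$, with
\begin{equation}
\psi(x)=e^{x^2/2}\int_x^\infty dy\,e^{-y^2/2}\tanh(sy).
\end{equation}
This function is even, and $0\le\psi\le s$ because $0\le\tanh(sy)\le sy$ for $y\ge0$. With the past spins held fixed, their probability $W(X)=\prod_{m<n}(1+\sigma_mt_m)/2$ obeys $\partial_mW=s\xi_mW$ for $m<n$. Taking $F=\psi(X_n)W$ we find
\begin{equation}
\av{t_nW}=s\av{\psi(X_n)Y_nW},\quad Y_n=\sum_{m<n}\hat C_{nm}\xi_m ,
\end{equation}
where the averages are over $X$. After division by $\av W$, this says that $\bar\sigma_n$ is the conditional mean of $s\psi(X_n)Y_n$ given the past. Let $A_n=\sum_{m<n}\hat C_{nm}^2\le\tau$, so that $\sum_nA_n=A$. Conditional independence of the residuals gives $\av{Y_n^2}_s\le A_n$ and $\av{Y_n^4}_s\le4A_n^2$. By Jensen's inequality $\av{\bar\sigma_n^2}_s\le s^4A_n$ and $\av{\bar\sigma_n^4}_s\le4s^8\tau^2$, and Eq (\ref{chain}) becomes
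\begin{equation}
D(P_s\|P_0)\le u^2/2+Ns^8\tau^2=u^2/2+\eps .
\end{equation}

The three bounds add up to $D(P_s\|Q_u)=\eps$. Since a divergence cannot be negative, they also force $\ln\av{e^{uz}}_0=u^2/2+\eps$. Pinsker's inequality, $\sum_\sigma|P-Q|\le\sqrt{2D(P\|Q)}$ \cite{BLM}, now proves Eq (\ref{fact1}).

The second fact is that a weak bias shifts $z$ by $u$. Generate biased and fair flips from the same random numbers: take $V_n$ uniform on $[-1,1]$, independent of one another and of $X$, and set $\sigma_n={\rm sgn}(V_n+t_n)$, $\sigma'_n={\rm sgn}\,V_n$. I claim that
\begin{equation}
\big\langle\,|q(\sigma)-q(\sigma')-u|\,\big\rangle=\eps .
\label{fact2}
\end{equation}
The quantity inside the bars is
\begin{equation}
[q(t)-u]+\frac{\xi\cdot\hat Bt}{\sqrt A}+[q(\xi)-q(\sigma')] .
\label{three}
\end{equation}
The Gaussian Poincar\'e inequality, ${\rm Var}\,F(X)\le\lambda\av{|\nabla F|^2}$ \cite{BLM}, applied to each component of the mean zero vector $\hat Bt$, gives $\av{|\hat Bt|^2}\le2As^2\lambda$. So the middle term of Eq (\ref{three}) has mean square at most $2s^2\lambda$. The first term has mean $\eps$ and, by the same inequality, variance at most $s^2\lambda\av{|\hat Bt|^2}/A\le2(s^2\lambda)^2$. For the last term, given $X$ the pairs $(\xi_n,\sigma'_n)$ are independent and centered, with $\av{\xi_n\sigma'_n|X}=1-|t_n|$. Thus
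\begin{equation}
\av{q(\xi)q(\sigma')}=\sum_{n<m}\frac{\hat C_{nm}^2}{A}\av{(1-|t_n|)(1-|t_m|)} ,
\end{equation}
which is at least $1-2s$. Both $q(\xi)$ and $q(\sigma')$ have mean square at most one, so their difference has mean square at most $4s$. This proves Eq (\ref{fact2}).

We now know that tilting the distribution of $z$ has almost the same effect as translating it, and this is what makes it Gaussian. Let $\phi(x)=e^{-x^2/2}/\sqrt{2\pi}$. We will show that
\begin{equation}
P_0(z>x)\sim\phi(x)/x
\label{tail}
\end{equation}
whenever $x\to\infty$ with $x=O(\sqrt{\ln N})$. Let $\chi$ equal $0$ below $x$, equal $1$ above $x+1/U$, and be linear in between. The function $G=\chi\phi$ is bounded by $\phi(x)$, has slope at most $2U\phi(x)$ in magnitude, and has integral $\sim\phi(x)/x$. Since $e^{uz-u^2/2}\phi(z)=\phi(z-u)$, evaluating $\av{G(z)}_s$ once by Eq (\ref{fact1}) and once by Eq (\ref{fact2}) gives
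\begin{equation}
\av{\chi(z)\phi(z-u)}_0=\av{G(z+u)}_0+\eps\phi(x).
\end{equation}
Now integrate over all weak biases \cite{mixture}:
\begin{equation}
\Big\langle\chi(z)\int_{z-U}^{z}\phi\Big\rangle_0=\Big\langle\int_z^{z+U}G\Big\rangle_0+\eps\phi(x).
\label{flat}
\end{equation}
The integral on the right never exceeds $\int G$. It is $(1-o(1))\int G$ when $|z|\le x$, which has probability at least $1-x^{-2}$. So the right side is $\sim\phi(x)/x$. The integral on the left never exceeds one, and tends to one uniformly for $x\le z\le U/2$. Larger $z$ can be ignored, since Eq (\ref{mgf}) at $u=U/2$ gives $P_0(z>U/2)=O(e^{-U^2/8})$, which is below every power of $N$. Hence $\av{\chi(z)}_0\sim\phi(x)/x$. The step function at $x$ lies between the ramps that start at $x$ and at $x-1/U$, and Eq (\ref{tail}) follows.

It remains to dispose of the strong biases, $s>s_1$ with $s_1^2=U/\sqrt A$. These are exposed by a crude test. Fix a lag $k\ge1$ with $C(k)\neq0$, and let
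\begin{equation}
T=\pm\sum_{n\le N-k}\sigma_n\sigma_{n+k},\quad H_s=\pm\sum_{n\le N-k}t_nt_{n+k},
\end{equation}
with the sign of $C(k)$. Given $X$, the mean of $T$ is $H_s$, and one spin changes $T$ by at most $4$. By the bounded differences inequality \cite{BLM}, a deviation of $T$ from $H_s$ by $y$ in a specified direction has probability at most $e^{-y^2/(8N)}$.

To control $H_s$ uniformly in $s$, fix $S$ so large that $4\av{1-\tanh(S|X_1|)}<|C(k)|a_1^2(S)$, and put $b=\min(s,S)$. Define $F=H_s$ for $s\le S$, and
\begin{equation}
F=H_S-2\sum_n\left[1-\tanh(S|X_n|)\right]
\end{equation}
for $s>S$. In both cases $F\le H_s$, and $F$ is a function of $X$ with Lipschitz constant at most $\ell=4b\sqrt N$. By Eq (\ref{mehler}), $\av F\ge3cb^2N$ at large $N$, for some $c>0$ independent of $s$ and $N$. Gaussian concentration \cite{BLM} states that $F\le\av F-y$ has probability at most $e^{-y^2/(2\lambda\ell^2)}$. Take $y=cb^2N$ in both inequalities, and use $b\ge s_1$, $s_1^2\lambda\le1$ and $s_1^4N\ge U^2/\tau$. For all $s>s_1$ we obtain
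\begin{equation}
P_s(T\le cs_1^2N)\le2\eta,\qquad\eta=e^{-c^2U^2/(32\tau)} ,
\end{equation}
while $P_0(T>cs_1^2N)\le\eta$ because $H_0=0$. Let $R_{\rm strong}$ be the contribution of $s>s_1$ to the odds in Eq (\ref{odds}). Its integral against $P_0$ over the event $T\le cs_1^2N$ is at most $2e^{-\mu}\eta$, so by Markov's inequality
\begin{equation}
P_0(R_{\rm strong}>1/U)\le(1+2e^{-\mu}U)\,\eta .
\label{strong}
\end{equation}
This again is below every power of $N$.

We can now find the observer's threshold. Put $r=\rho e^{-\mu}$ and $\beta=(1+\alpha)/4$. Uniformly over weak biases, $e^{-\mu}P(ds)\sim w(u)\,du$, with
\begin{equation}
w(u)=\tfrac12\,rA^{-\beta}u^{2\beta-1}.
\end{equation}
By Eq (\ref{fact1}), replacing $L_s$ by $e^{uz-u^2/2}$ in $\int_0^Udu\,w(u)L_s$ makes an error whose mean absolute value under $P_0$ is $\eps N^{-\beta}$. The probability that this error exceeds $1/U$ is therefore also $\eps N^{-\beta}$. Together with Eq (\ref{strong}), this shows that
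\begin{eqnarray}
R&=&[1+o(1)]\,J(z)+o(1),\label{RJ}\\
J(x)&=&\int_0^Udu\,w(u)\,e^{ux-u^2/2},
\end{eqnarray}
uniformly outside a set of sequences with $P_0$ probability $\eps N^{-\beta}$. The function $J$ is increasing, and for $x$ as in Eq (\ref{tail})
\begin{equation}
\phi(x)J(x)=\int_0^Udu\,w(u)\phi(u-x)\sim w(x).
\label{J}
\end{equation}
Indeed, the range $u<x/2$ contributes $O(x\phi(x/2))\,w(x)$. On the rest we set $u=x+v$ and use dominated convergence, since $w(x+v)/w(x)$ tends to one and is at most $2(1+|v|)^{2\beta}$.

Let $z_+$ be the largest root of
\begin{equation}
\phi(z_+)=w(z_+).
\label{threshold}
\end{equation}
At large $N$ we have $\phi(1)>w(1)$, so this root exists and exceeds one, and taking logarithms gives $z_+^2\sim2\beta\ln N$. For any fixed $y>0$, Eq (\ref{J}) implies $J(z_+\pm y/z_+)\to e^{\pm y}$. Thus, outside the exceptional set, the observer says ``biased'' when $z>z_++y/z_+$ and ``fair'' when $z\le z_+-y/z_+$. By Eq (\ref{tail}),
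\begin{equation}
P_0(z>z_+\pm y/z_+)\sim e^{\mp y}\,w(z_+)/z_+ ,
\end{equation}
and the exceptional probability $\eps N^{-\beta}$ is negligible in comparison. Since $y$ is arbitrary, $P_{\rm error}\sim w(z_+)/z_+$.

We have proved that, {\em for every correlation function satisfying Eqs (\ref{tau}) and (\ref{g}), and every prior with density $\sim\rho s^\alpha$ at the origin,}
\begin{equation}
P_{\rm error}\sim\frac r2\,\frac{(2\beta\ln N)^{\beta-1}}{(N\tau)^{\beta}},\qquad\beta=\frac{1+\alpha}4 .
\label{result}
\end{equation}
In particular, for $\alpha=0$ and with $N_c=r^4/(16\tau)$,
\begin{equation}
P_{\rm error}\sim\left(\frac{N_c}N\right)^{1/4}\frac1{\ln^{3/4}\left[\sqrt{N/(4\pi^2N_c)}\right]} .
\label{quarter}
\end{equation}

These formulas confirm the $N^{-1/4}$ law of Ref \cite{bialek}, the growth of $N_c$ as the fourth power of the prior odds, and the exponents $(1+\alpha)/4$ announced there for other priors. But Eq (\ref{quarter}) differs in two details from Eq (23) of that paper, which therefore cannot hold as a literal asymptotic equality. First, the power of the logarithm is $3/4$ rather than $5/8$. The threshold condition in Ref \cite{bialek} has the same form as Eq (\ref{threshold}), and leads to $w(z_+)/z_+\propto N^{-1/4}z_+^{-3/2}$, so the discrepancy arises only in the last step there. Second, the correlation time $\tau_c=\frac12\sum_{k=-\infty}^\infty C^2(k)$ is replaced by $\tau=\tau_c-\frac12$, because the diagonal terms $\sigma_n^2=1$ do not fluctuate. This matters little for slowly varying biases. It is needed in principle, since a bias drawn afresh at every flip has $\tau_c=\frac12$ and yet produces an exactly fair coin.

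The version of the problem with fluctuating serial correlations \cite{bialek} requires no further work. If the hidden Gaussian variables are exchange interactions between neighbors on an open chain, then $\sigma_1$ is uninformative and the $N-1$ products $\sigma_n\sigma_{n+1}$ are distributed exactly as the biased flips above. Equation (\ref{result}) applies unchanged.

The proof also shows where the slow decay comes from. Although there are $N$ hidden fields, Eq (\ref{fact1}) says that the observer effectively is testing a single parameter, the variance $s^2$, which $N$ flips resolve with the usual precision $N^{-1/2}$. A prior that is flat in $s$ puts weight of order $N^{-1/4}$ on variances below this resolution. Up to a logarithm, the chance of doubting a fair coin is the prior weight of the biased coins that cannot be told apart from it.

\end{document}
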